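\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\REC}{R_{\mathrm{EC}}}
\newcommand{\RECbar}{\bar R_{\mathrm{EC}}}
\newcommand{\Ben}{\mathrm{BESS}_{\mathrm{en}}}
\newcommand{\Bmax}{\mathrm{BESS}_{\mathrm{max}}}
\newcommand{\SOC}{\mathrm{SOC}}

\title{A Shorter Proof of the Baseline Guarantee for Economic\\
Model Predictive Control with Terminal Ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh et al.\ proved that Economic Model Predictive Control (EMPC) of a
deterministic time-varying system has an asymptotic average cost no worse than
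that of a reference trajectory revealed online. The theorem needs initial
feasibility, standard regularity, costs bounded from below, and terminal
ingredients that satisfy a decrease condition relative to the delayed reference
cost. We prove it, and its finite-time form, in one paragraph under the same
assumptions. The proof assigns one number to the applied inputs and the current
prediction taken together. Neither extending the prediction nor re-optimizing
it can increase this number. The viewpoint comes from rollout algorithms. It
keeps the classical comparison with the terminal control law, and removes the
shifted sequence, the cancellation between two horizons and the telescoping
sum. The proof also tolerates inexact minimization. This gives a monthly bill
bound for all three microgrid controllers of Ghosh et al.\ at once, with no
terminal cost to construct, provided that the peak weights are geometric, the
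terminal inputs are admissible, and the energy rate is periodic or of bounded
variation, depending on the controller.
\end{abstract}

\section{Introduction}

Economic Model Predictive Control (EMPC) repeatedly minimizes an operating cost
over a short horizon. In a microgrid (MG), that horizon is about a day, while
the bill covers a month. An operator who already has a dispatch rule will
therefore ask whether EMPC can do worse than that rule in the long run. Ghosh,
Khurram, Cortes-Aguirre, Kleissl and Mart\'inez~\cite[Theorem~1]{ghosh} showed
that, on average, it cannot, if the costs are bounded from below and the
terminal ingredients are matched to the rule.

Guarantees of this kind were proved for steady and periodic references
in~\cite{angeli}, with a terminal cost and region in~\cite{amrit}, and for
time-varying references known in advance in~\cite{risbeck}. The authors
in~\cite{ghosh} delay the reference cost in the terminal condition by one
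horizon, so that the reference can be generated online. More recently, the
authors in~\cite{msaad} took a feedback policy as the baseline. The usual proof
in this literature shifts the last optimal sequence, appends a terminal input,
subtracts the costs of two overlapping horizons, and sums the resulting
inequality for the value function. Alternatively, one can derive such an
inequality by dynamic programming, from the value functions of two consecutive
horizon lengths; see~\cite{grune}.

A different habit prevails in work on rollout algorithms~\cite{btw}.
Bertsekas~\cite[Proposition~2.1]{bertsekas} follows the cost of a complete
trajectory, including the part already executed, and shows that it never
increases. Bergman et al.~\cite[Theorem~1]{bergman} do the same for a receding
horizon motion planner. These are the arguments closest to ours, and the idea
of keeping the past in the cost is taken from them. Both concern a finite task,
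with a fixed final time or a fixed goal state, and start from a trajectory that
completes it.

The present work adapts this idea to indefinite operation against an online
baseline. We let the trajectory grow by one step at a time, and subtract one
reference cost for each added step. The terminal condition of~\cite{ghosh} then
says exactly that growth does not increase the total.

\section{Contributions}

\begin{enumerate}
\item We give a shorter, self-contained proof of the asymptotic and finite-time
guarantees of~\cite{ghosh}, with the same assumptions and the same constant
(Theorem~\ref{thm:main}). The classical proof is already short, and ours rests
on the same comparison. The simplification is that the computation around this
comparison disappears.

\item We note that the proof allows optimization errors
(Corollary~\ref{cor:inexact}), and that geometrically weighted demand charges
can be treated as such errors. Under the tariff and admissibility conditions
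of~\cite{ghosh}, one argument then bounds the excess monthly bill of all three
MG controllers proposed there (Proposition~\ref{prop:bill}).
\end{enumerate}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:problem}
states and proves the theorem. Section~\ref{sec:mg} treats MG dispatch.
Section~\ref{sec:discussion} compares the proofs, and
Section~\ref{sec:conclusion} concludes.

\section{Notations}\label{sec:notation}

We write $\N=\{0,1,\dots\}$ and $\N_i^j=\{i,\dots,j\}$. Empty sums are zero.
States and inputs lie in Euclidean spaces, and boldface letters denote finite
input sequences. The argument $(k|t)$ marks a prediction for time $k$ made at
time $t$. Time is translated so that the initial time is $0$.

\section{Problem formulation}\label{sec:problem}

This section recalls the setting of~\cite{ghosh} and proves the guarantee.

\subsection{System description}

The system and its constraints are
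\begin{equation}\label{eq:system}
x(t+1)=f(x(t),u(t),t),\qquad x(t)\in\X(t),\qquad u(t)\in\U(t).
\end{equation}
Here $f:\X\times\U\times\N\to\X$, where $\X$ and $\U$ are the unions of the
sets $\X(t)$ and $\U(t)$. The real-valued stage cost is $l(x,u,t)$. The
reference $(x^r,u^r)$ is any solution of~\eqref{eq:system}, and we abbreviate
its cost by
\[
r(t):=l(x^r(t),u^r(t),t).
\]

\subsection{Receding horizon economic MPC}

Fix a horizon $N\ge1$, terminal regions $\X_f(t)\subseteq\X(t)$ and a
real-valued terminal cost $V_f$. At time $t$, the controller minimizes
\begin{equation}\label{eq:empc}
V_N:=\sum_{k=t}^{t+N-1}l\bigl(x(k|t),u(k|t),k\bigr)
      +V_f\bigl(x(t+N|t),t+N\bigr)
\end{equation}
over the predictions that start at $x(t|t)=x(t)$, obey~\eqref{eq:system} for
$N$ steps, and end in $\X_f(t+N)$. It selects any minimizer $\mathbf u^0_t$ and
applies the first entry as $u(t)$. The minimum is denoted by $V_N^0(x(t),t)$.

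\begin{assum}\label{as:cont}(\textbf{Continuity}).
Each of $f$, $l$ and $V_f$ is continuous.
\end{assum}

\begin{assum}\label{as:sets}(\textbf{Constraint sets}).
The sets $\X(t)$ are closed, the sets $\U(t)$ and $\X_f(t)$ are compact, and
$\U$ is bounded.
\end{assum}

\begin{rem}\label{rem:exist}(\textbf{Existence of minimizers}).
The predicted states depend continuously on the inputs. Hence the feasible
sequences form a closed subset of the compact set
$\U(t)\times\dots\times\U(t+N-1)$, on which $V_N$ is continuous. The minimum is
therefore attained whenever the problem is feasible. This is our only use of
Assumptions~\ref{as:cont} and~\ref{as:sets}.
\end{rem}

\begin{assum}\label{as:term}(\textbf{Terminal ingredients}).
For every $s\ge N$ and $z\in\X_f(s)$ there is an input
$\kappa_f(z,s)\in\U(s)$ such that $z^+:=f(z,\kappa_f(z,s),s)$ lies in
$\X_f(s+1)$ and
\begin{equation}\label{eq:terminal}
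l\bigl(z,\kappa_f(z,s),s\bigr)+V_f(z^+,s+1)-r(s-N)\le V_f(z,s).
\end{equation}
\end{assum}

\begin{assum}\label{as:lower}(\textbf{Lower bounds on the costs}).
There are real constants with $l\ge\underline l$ and $V_f\ge\underline V_f$
everywhere. We put $C:=N\underline l+\underline V_f$.
\end{assum}

These are the four assumptions of~\cite{ghosh}. We also state feasibility at
time $0$ explicitly. It is implicit in~\cite{ghosh}, since without it there is
no closed loop.

\begin{thm}\label{thm:main}
\textup{(\textbf{Average cost guarantee}~\cite[Theorem~1 and
Corollary~1]{ghosh}).}
Suppose that Assumptions~\ref{as:cont}--\ref{as:lower} hold and that
problem~\eqref{eq:empc} is feasible at time $0$. Then the closed loop is
defined at all times and, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\Bigl(l(x(t),u(t),t)-l(x^r(t),u^r(t),t)\Bigr)
\le\frac{V_N^0(x(0),0)-C}{T}.
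\end{equation}
In particular, the limit superior of the left side as $T\to\infty$ is at most
$0$.
\end{thm}

\begin{proof}
Call $\mathbf v=(v_0,\dots,v_{s-1})$, $s\ge N$, a \emph{plan} if it
steers~\eqref{eq:system} from $z_0=x(0)$ through states $z_1,\dots,z_s$, within
the constraints, to $z_s\in\X_f(s)$. Define its \emph{excess} by
\[
J(\mathbf v):=\sum_{k<s}l(z_k,v_k,k)+V_f(z_s,s)-\sum_{k<s-N}r(k).
\]
Assumption~\ref{as:term} says that appending $\kappa_f(z_s,s)$ gives a plan
$\mathbf v^+$ with $J(\mathbf v^+)\le J(\mathbf v)$. The plan
$\mathbf p_t:=(u(0),\dots,u(t-1),\mathbf u^0_t)$ has the least excess among
plans with the same length and the same first $t$ inputs, because on these $J$
and $V_N$ differ by a constant. For $t\ge1$, $\mathbf p_{t-1}^+$ is such a
plan. So, inductively, $\mathbf p_t$ exists by Remark~\ref{rem:exist}, and
\begin{equation}\label{eq:monotone}
J(\mathbf p_t)\le J(\mathbf p_{t-1}^+)\le J(\mathbf p_{t-1}).
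\end{equation}
The first $T$ steps of $\mathbf p_T$ are those of the closed loop, and its last
$N$ stage costs and terminal cost total at least $C$. Hence
\[
\sum_{t<T}\bigl(l(x(t),u(t),t)-r(t)\bigr)+C
\le J(\mathbf p_T)\le J(\mathbf p_0)=V_N^0(x(0),0).\qedhere
\]
\end{proof}

\begin{rem}(\textbf{Each cost hypothesis is needed}).
Let $N=1$, $f(x,u,t)=u$, $\X(t)=\U(t)=[0,1]$, $\X_f(t)=\{1\}$ and $x(0)=0$, with
the reference identically $0$. The controller must apply $u(t)=1$. For each of
the choices $(l,V_f)=(u,0)$, $(u,-t)$ and $(u-t,0)$, the left side
of~\eqref{eq:main} equals $1$ for all $T$. The only hypothesis that fails is,
respectively, inequality~\eqref{eq:terminal}, the lower bound on $V_f$, and the
lower bound on $l$.
\end{rem}

It is well known that MPC arguments of this type do not need exact
minimizers~\cite{scokaert}. We will use the following form of that observation.

\begin{cor}\label{cor:inexact}\textup{(\textbf{Inexact minimization}).}
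Let Assumptions~\ref{as:term} and~\ref{as:lower} hold, where $r$ may now be any
real sequence, and let $T\in\N$. Suppose that at each $t\in\N_0^T$ the
controller selects a feasible sequence and applies its first entry. Let
$V^{\mathrm{init}}$ be the value of $V_N$ selected at time $0$, and suppose
that the value selected at each $t\in\N_1^T$ exceeds the infimum by at most
$\delta_t$. Then
\[
\sum_{t=0}^{T-1}\bigl(l(x(t),u(t),t)-r(t)\bigr)
\le V^{\mathrm{init}}-C+\sum_{t=1}^{T}\delta_t .
\]
\end{cor}

\begin{proof}
Form $\mathbf p_t$ from the selected sequences. Then
$J(\mathbf p_0)=V^{\mathrm{init}}$, and~\eqref{eq:monotone} becomes
$J(\mathbf p_t)\le J(\mathbf p_{t-1})+\delta_t$. The lower bound on
$J(\mathbf p_T)$ is unchanged. No step uses that $r$ comes from a trajectory.
\end{proof}

\section{Application to optimal MG dispatch}\label{sec:mg}

Most of the analysis in~\cite{ghosh} goes into building terminal costs that
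bring three MG controllers under Theorem~\ref{thm:main}.
Corollary~\ref{cor:inexact} gives a monthly bound without them.

\subsection{MG model and electricity cost}

A battery energy storage system (BESS) has state of charge
$x_1\in[\SOC_{\min},\SOC_{\max}]$ and charging power $u_1$. With net generation
$c(t)$, the grid import is $u_2(t)=u_1(t)-c(t)$. The dynamics and input sets
are
\[
x_1(t+1)=x_1(t)+\frac{\Delta t}{\Ben}u_1(t),\qquad
\U(t)=\bigl\{u_1:\ |u_1|\le\Bmax,\ \hat a\le u_1-c(t)\le\hat b\bigr\},
\]
where $\hat a<0<\hat b$. Let $x_2(t)$ be the largest of $0$ and the imports
before time $t$. Define $x_3(t)$ likewise from the on-peak imports. Both lie in
$[0,\hat b]$. Let $R_2,R_3\ge0$ be the corresponding demand charge rates,
$\REC(t)\in[0,\RECbar]$ the energy rate, and $\eta\in[0,1]$ the round-trip
efficiency. Put
\[
l(u_1,t):=\REC(t)\Delta t\Bigl(u_1+\tfrac{1-\eta}{2}|u_1|\Bigr),\qquad
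P:=(R_2+R_3)\hat b .
\]
The bill for a month of $T$ steps is
\[
B:=\sum_{t=0}^{T-1}\bigl(l(u_1(t),t)-\REC(t)\Delta t\,c(t)\bigr)
   +R_2x_2(T)+R_3x_3(T).
\]
If $B^r$ is the bill of a feasible reference, the terms in $c$ cancel, and
\begin{equation}\label{eq:billdiff}
B-B^r\le P+\sum_{t=0}^{T-1}\bigl(l(u_1(t),t)-l(u_1^r(t),t)\bigr).
\end{equation}

\subsection{The three problem specifications}

Up to terms that do not depend on the decision variables, each controller
in~\cite{ghosh} minimizes $\sum_{k=t}^{t+N-1}l(u_1(k|t),k)+\Phi_t$ at time $t$,
where
\[
\Phi_t:=\sum_{i=2}^{3}R_i\Bigl[a(t+N)x_i(t+N|t)
 +\max\bigl(a(t+m)x_i(t+m|t),\,a(t+1)x_i^r(t+1)\bigr)\Bigr].
\]
The weights are $a(t)=\lambda^{T-t}$ for $t\le T$. Their values after time $T$
play no role below. The remaining data are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $m$ & Terminal region for $x_1$ at time $s$ & Terminal input $\kappa_f(s)$\\
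\midrule
1st choice & $N$ & $\{x_1^r(s-N)\}$ & $u_1^r(s-N)$\\
2nd choice & $N$ & $[\SOC_{\min},\SOC_{\max}]$ & $0$\\
3rd choice & $1$ & $[\SOC_{\min},\SOC_{\max}]$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\begin{prop}\label{prop:bill}
\textup{(\textbf{Monthly bill bound for all three choices}).}
Let $T\ge N$ and $\lambda\in(0,1)$. Suppose that the reference is feasible, that
the problem at time $0$ is feasible, and that $\kappa_f(s)\in\U(s)$ for
$s\ge N$. For the 1st choice, suppose that $\REC$ is $N$-periodic, and put
$K:=0$. For the other two, suppose that $\REC$ has total variation at most
$\bar D$, and put $K:=\Ben(\SOC_{\max}-\SOC_{\min})(\RECbar+\bar D)$. Then
\begin{equation}\label{eq:bill}
B-B^r\le 4N\RECbar\Delta t\,\Bmax+P+\frac{2P}{1-\lambda}+K .
\end{equation}
\end{prop}

\begin{proof}
Consider the system with state $x_1$ alone, stage cost $l$ and $V_f=0$, and put
$r(t):=l(\kappa_f(t+N),t+N)$. The terminal input maps each terminal region into
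the next, so Assumption~\ref{as:term} holds, with equality
in~\eqref{eq:terminal}. In particular the problems remain feasible, and
minimizers exist by compactness. All values of $l$ lie in one interval of
length $\omega:=2\RECbar\Delta t\,\Bmax$. Taking its left endpoint as
$\underline l$ gives Assumption~\ref{as:lower} and
$V^{\mathrm{init}}-C\le N\omega$.

For $t\le T-N$ we have $0\le\Phi_t\le\delta_t:=2P\lambda^{T-N-t}$. A minimizer
of $V_N+\Phi_t$ therefore minimizes $V_N$ to within $\delta_t$. Apply
Corollary~\ref{cor:inexact} to the first $T-N$ steps, and bound each of the
last $N$ cost differences by $\omega$. This gives
\[
\sum_{t=0}^{T-1}\bigl(l(u_1(t),t)-r(t)\bigr)\le2N\omega+\frac{2P}{1-\lambda}.
\]

By~\eqref{eq:billdiff}, it remains to show that
$\sum_{t<T}\bigl(r(t)-l(u_1^r(t),t)\bigr)\le K$. For the 1st choice every term
vanishes by periodicity. For the other two, $r=0$, and we sum by parts as
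in~\cite{ghosh}. Let $y(t):=\Ben(x_1^r(t)-\SOC_{\min})$. Then
$-l(u_1^r(t),t)\le\REC(t)\bigl(y(t)-y(t+1)\bigr)$, so the sum is at most
\[
\REC(0)y(0)-\REC(T-1)y(T)+\sum_{t=1}^{T-1}\bigl(\REC(t)-\REC(t-1)\bigr)y(t).
\]
Since $0\le y(t)\le\Ben(\SOC_{\max}-\SOC_{\min})$, this is at most $K$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} in~\cite{ghosh} compares sequences that
start from different states and cover different time windows. It must therefore
shift one of them, cancel the $N-1$ shared stage costs, and finally recover the
discarded first costs through a telescoping sum. All plans start from the same
state and discard nothing, so these three steps are replaced by the definition
of $J$. What remains is one use of optimality, one of
Assumption~\ref{as:term} and one of Assumption~\ref{as:lower}.

The two proofs are linked by the identity
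\[
J(\mathbf p_t)=V_N^0(x(t),t)+\sum_{k<t}\bigl(l(x(k),u(k),k)-r(k)\bigr),
\]
which turns~\eqref{eq:monotone} into the classical value function inequality.
Thus we claim a shorter route to the theorem, and not a new mechanism behind it.

The saving is larger in the MG application. Proposition~\ref{prop:bill} needs no
additive form of the demand charges, no time-dependent offset in the terminal
cost, and no separate treatment of the peak terms of the three controllers. Its
bound is independent of $T$ and shares the terms $2P/(1-\lambda)$ and $K$ with
the monthly bound in~\cite{ghosh}. The other terms differ, and we do not claim
that they are always smaller. Only the size of $\Phi_t$ enters the proof,
so~\eqref{eq:bill} does not certify any reduction of the peaks.

\section{Conclusions and future work}\label{sec:conclusion}

Under the assumptions of~\cite{ghosh}, EMPC alternates between extending a plan
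and re-optimizing its last $N$ inputs. Neither operation increases the excess
over the baseline, and the average cost guarantee follows. The MG bound obtained
in this way, like that of~\cite{ghosh}, diverges as $\lambda\to1$. It would be
useful to find conditions on the load and the reference that give a bound
independent of $T$ for undiscounted demand charges.

\end{document}
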